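\documentclass[11pt,reqno,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,enumitem,booktabs,float,geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\algrenewcommand\alglinenumber[1]{\textbf{Step #1.}}

\title{\textbf{Optimal query complexity of $gH$-gradient methods for multiobjective interval valued optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Descent methods for multiobjective interval valued optimization access the smooth part of each objective through its values and its generalized Hukuhara ($gH$) gradient. In this article, we determine how many such evaluations are needed to improve a given point of $\R^n$ to an $\epsilon$-approximate Pareto point. Suppose that evaluations are accurate to $b\ge 8\log_2(20n/\epsilon)$ bits. For nonconvex composite problems the answer is $\Theta((1+n/b)\epsilon^{-2})$ whenever $n\ge\epsilon^{-\nu}$, for any fixed $\nu>0$. The lower bound holds for one unconstrained objective, for randomized methods, and even when $gH$-Hessians are supplied. For convex composite problems with $n\ge\epsilon^{-2}$, and deterministic methods that evaluate at feasible points, the answer is $\Theta((1+n/b)\epsilon^{-1/2})$. The upper bounds are attained by a proximal gradient method and an accelerated variant, both of which recover the signs that the $gH$-gradient discards. Consequently, in the worst case the $gH$-gradient saves only a factor of order $b$ over finite differences.

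\medskip
\noindent\textbf{Keywords:} Multiobjective interval valued optimization; $gH$-gradient; Pareto critical point; Proximal gradient method; Oracle complexity.

\medskip
\noindent\textbf{MSC classification:} 65K05, 90C29, 90C60, 90C70

\section{Introduction}

A decision maker with several criteria often starts from a decision already in force, such as a current portfolio. The task is then to find a decision that is no worse in any criterion and cannot be improved further. For real valued objectives, this is done by the steepest descent method of Fliege and Svaiter~\cite{FS} and the proximal gradient method of Tanabe et al.~\cite{T19}. Tanabe et al.~\cite{T23a,T23b} obtained the iteration bounds $O(\epsilon^{-2})$ in the nonconvex case and, with acceleration, $O(\epsilon^{-1/2})$ in the convex case. Neither bound depends on the dimension.

\medskip
\noindent When the data are intervals, one may replace each objective by the sum of its endpoints, as in Upadhyay et al.~\cite{U}. This reaches only a part of the Pareto set, which has motivated methods built on the $gH$-gradient. Mondal and Ghosh~\cite{MG} proposed a steepest descent method, and Newton and conjugate gradient methods followed in \cite{MGK,MGLL}. Recently, Jayswal and Sunidhi~\cite{JS} treated composite objectives by a proximal gradient method. They bounded the norm of its search direction by $O(1/\sqrt k)$, and named convex rates and acceleration as the next questions.

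\medskip
\noindent These methods use the product of the $gH$-gradient with a direction as the directional derivative. For functions with smooth endpoints the two differ in general; see \cite{SA,STI} for other definitions of the differential and of the product. The reason is that the $gH$-gradient does not record which endpoint each partial derivative belongs to. A small search direction therefore need not indicate a Pareto point. In fact, the solution reported in \cite{JS} for its worked test problem is strictly dominated (Section~\ref{s5}). This raises the question of what \emph{any} method can achieve from this information, and at what cost.

\medskip
\noindent The closest earlier results concern scalar problems. Carmon et al.~\cite{CDHS} proved that $\Omega(\epsilon^{-2})$ gradients are needed to find a stationary point. For methods using only exact function values, Xia and Yuan~\cite{XY} proved the bound $\Omega(n\epsilon^{-2})$ when $n\gtrsim\epsilon^{-2}\log(1/\epsilon)$; see also Peng et al.~\cite{PTJ}. Convex counterparts are due to Wu et al.~\cite{Wu} and Dorn et al.~\cite{Dorn}. These bounds do not apply to the $gH$-gradient, which returns $2n$ further numbers and determines each partial derivative up to a choice between two candidates.

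\medskip
\noindent The contributions of this paper are as follows.
\begin{itemize}
\item We show that $O(1+n/b)$ evaluations with $b$-bit accuracy recover the linearizations of all endpoint functions. This gives methods with complexity $O((1+n/b)\epsilon^{-2})$ for nonconvex problems and $O((1+n/b)\epsilon^{-1/2})$ for convex problems (Theorems~\ref{up1} and \ref{up2}).
\item We prove that the nonconvex bound is optimal among all randomized methods, including those that use $gH$-Hessians, as soon as $n$ exceeds an arbitrarily small fixed power of $1/\epsilon$ (Theorem~\ref{low1}). Thus the missing signs cannot be learned once and then reused.
\item We prove that the convex bound is optimal among deterministic methods that evaluate at feasible points (Theorem~\ref{low2}).
\end{itemize}

\noindent Section~\ref{s2} fixes the problem and the oracle. Section~\ref{s3} presents the methods, and Section~\ref{s4} proves the lower bounds. Section~\ref{s5} examines the test problem, and Section~\ref{s6} concludes.

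\section{Preliminaries}\label{s2}

This section introduces the notation, the solution concepts and the model of computation.

\subsection*{Notations and basic concepts}
We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $|v|$ for the entrywise absolute value of a vector or matrix. The letter $C$ denotes an absolute constant that may change from line to line. The \emph{jet} of a function at a point is the triple of its value, gradient and Hessian.

We fix a $C^\infty$ function $\Gamma$ with $\Gamma=0$ on $(-\infty,0]$, $\Gamma'>0$ on $(0,1)$, and $\Gamma(1-s)=1-\Gamma(s)$. We put $\Pi(s)=\int_0^s\Gamma$ and $L_0=8\max\Gamma'\ge8$. For $\sigma$ uniform on $\{\pm1\}^\ell$ and $s>0$, Hoeffding's inequality \cite{H} states that
\begin{equation}\label{hoef}
\Pr\big(\ip{\sigma}{w}>s\big)\le\exp\big(-s^2/(2\|w\|^2)\big).
\end{equation}

\subsection*{Interval valued functions}
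For intervals, $\mathcal U\preceq\mathcal V$ means $\underline{\mathcal U}\le\underline{\mathcal V}$ and $\overline{\mathcal U}\le\overline{\mathcal V}$. Vectors of intervals are compared componentwise. An interval valued function (IVF) is written $f=[\underline f,\overline f]=[c-r,c+r]$, with midpoint $c$ and radius $r\ge0$.

\begin{definition}($gH$-gradient and $gH$-Hessian; see \cite{MGK})
If the endpoints of $f$ are differentiable, then the $j$th entry of $\nabla_{gH}f$ is the interval spanned by $\partial_j\underline f$ and $\partial_j\overline f$, that is,
\begin{equation}\label{box}
\big[\partial_jc-|\partial_jr|,\ \partial_jc+|\partial_jr|\big].
\end{equation}
If they are twice differentiable, the $gH$-Hessian is defined in the same way, with $\partial_j\partial_l$ in place of $\partial_j$.
\end{definition}

\noindent Thus $\nabla_{gH}f(x)$ is a box, and the endpoint gradients are two opposite vertices of it.

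\begin{remark}\label{rem}
The $gH$-directional derivative along $d$ has radius $|\ip{\nabla r}{d}|$, while the interval product $\nabla_{gH}f^\top\odot d$ has radius $\sum_j|\partial_jr|\,|d_j|$. The definitions of $gH$-differentiability in \cite{JS,MGK} force these to agree, which excludes the test problem of Section~\ref{s5}. We work with IVFs that have smooth endpoints, a class that contains this problem.
\end{remark}

\subsection*{Multiobjective interval valued composite optimization problem}
Following \cite{JS}, we consider
\[
\textbf{MIVOP}_C\qquad\min_{x\in\R^n}F(x)=(F_1(x),\dots,F_m(x))^\top,\qquad F_i=f_i\oplus g_i,
\]
where $\oplus$ is interval addition. We list the $2m$ endpoint functions as $F^a=f^a+g^a$, $a=1,\dots,2m$. Each $f^a:\R^n\to\R$ has a $1$-Lipschitz gradient, and each $g^a$ is proper, convex and lower semicontinuous. An initial point $x^0\in\dom F=\bigcap_a\dom g^a$ is given. For $x\in\dom F$, we use the standard measures (see \cite{T19,T23a})
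\begin{gather*}
\phi(x;d)=\max_a\big\{\ip{\nabla f^a(x)}{d}+g^a(x+d)-g^a(x)\big\}+\tfrac12\|d\|^2,\\
\omega(x)=\big(-2\min_d\phi(x;d)\big)^{1/2},\qquad u(x)=\sup_z\min_a\{F^a(x)-F^a(z)\}.
\end{gather*}
Here $\omega(x)=0$ means that no direction gives all endpoints a negative directional derivative, and $u(x)=0$ means that no point strictly improves all endpoints. These conditions are necessary for Pareto criticality, defined by directional derivatives, and for weak Pareto optimality in the sense of \cite{JS}. If all $g^a$ vanish, then $\omega(x)$ is the distance from $0$ to the convex hull of the vectors $\nabla f^a(x)$.

\begin{definition}(Problem classes and $\epsilon$-solutions)
\begin{enumerate}[label=(\roman*)]
\item The class $\mathcal N$ consists of the problems with $F^a(x^0)-\inf F^a\le1$ for all $a$. An $\epsilon$-solution is a point $x$ with $F(x)\preceq F(x^0)$ and $\omega(x)\le\epsilon$.
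\item The class $\mathcal C$ consists of the problems in which every $f^a$ is convex and $\{x:F(x)\preceq F(x^0)\}$ lies in the closed unit ball $B$ about $x^0$. An $\epsilon$-solution is a point $x$ with $F(x)\preceq F(x^0)$ and $u(x)\le\epsilon$.
\end{enumerate}
\end{definition}

\noindent A general Lipschitz constant $L$, gap $\Delta$ and radius $R$ are handled by rescaling, which replaces $\epsilon^{-2}$ by $L\Delta\epsilon^{-2}$ and $\epsilon^{-1/2}$ by $(LR^2/\epsilon)^{1/2}$. Every descent method guarantees $F(x)\preceq F(x^0)$. This requirement matters: without it one could minimize the sum of the midpoints and ignore the widths.

\begin{definition}($b$-bit oracle)
Let $b\ge1$ and $\delta=2^{-b}$. A $b$-bit oracle is a map that assigns to each $x\in\dom F$ approximations of $f_i(x)$ and $\nabla_{gH}f_i(x)$, $i=1,\dots,m$, in which every interval endpoint has error at most $\delta$. A method knows $n,m,b,\epsilon,x^0$ and the $g_i$, and queries the oracle adaptively. It \emph{solves} a class if it outputs an $\epsilon$-solution for every problem in the class and every $b$-bit oracle. A randomized method must do so with probability at least $2/3$. Its cost is its worst case number of queries.
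\end{definition}

\section{Proximal gradient methods with sign recovery}\label{s3}

In this section, we assume that
\begin{equation}\label{ass}
0<\epsilon\le1,\qquad m\le2^n,\qquad b\ge8\log_2(20n/\epsilon).
\end{equation}
We first show how to select suitable vertices of the boxes $\nabla_{gH}f_i$.

\begin{lemma}\label{rec}
Let $y\in\dom F$ and $Y=\{d:y+d\in\dom F,\ \|d\|\le2\}$. With at most $2+24n/b$ queries, a deterministic procedure finds vectors $v^a$ such that
\[
|\ip{v^a-\nabla f^a(y)}{d}|\le\epsilon^2/100\qquad\text{for all }d\in Y\text{ and all }a.
\]
\end{lemma}

\begin{proof}
We may assume that $Y$ spans a space of dimension $k\ge1$. Choose $e_1,\dots,e_k\in Y$ spanning a parallelepiped whose volume is at least half the supremum (a barycentric spanner \cite{AK}). By Cramer's rule, every $d\in Y$ is a combination of the $e_l$ with coefficients in $[-2,2]$.

Query $y$. Call two vertices $v,v'$ of the same reported box \emph{distant} if $|\ip{v-v'}{e_l}|>\delta^{1/4}$ for some $l$. There are at most $m4^n\le8^n$ such pairs. Let $p=n^{-1}\sum_l\xi_le_l$, with independent $\xi_l$ uniform on $[0,1]$. Then $p\in Y$, since $Y$ is convex and contains $0$. For a distant pair, conditioning on all but one $\xi_l$ gives
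\[
\Pr\big(|\ip{v-v'}{p}|\le10\sqrt\delta\big)\le20n\delta^{1/4}\le\delta^{1/8}.
\]
Let $J=\lfloor24n/b\rfloor+1$, so that $8^n\delta^{J/8}<1$. By the union bound, there are $p_1,\dots,p_J\in Y$ such that every distant pair has $|\ip{v-v'}{p_j}|>10\sqrt\delta$ for some $j$. Choosing them needs no further queries.

Query the points $y+\sqrt\delta\,p_j$, and form the difference quotients $s^a_j$ of the reported values of $f^a$. They differ from $\ip{\nabla f^a(y)}{p_j}$ by at most $4\sqrt\delta$. Some vertex $v_*^a$ of the corresponding reported box is within $\sqrt n\,\delta$ of $\nabla f^a(y)$, so it satisfies $|\ip{v_*^a}{p_j}-s^a_j|\le5\sqrt\delta$ for all $j$. Let $v^a$ be any vertex of this box satisfying the same inequalities. Then $v^a$ and $v_*^a$ are not distant. Hence, for $d\in Y$,
\[
|\ip{v^a-\nabla f^a(y)}{d}|\le2n\delta^{1/4}+2\sqrt n\,\delta\le3n\delta^{1/4}\le\epsilon^2/100.\qedhere
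\]
\end{proof}

\begin{remark}\label{fd}
Only queries are counted, and the search over vertices may be expensive. Interpolating the difference quotients along $e_1,\dots,e_k$ gives error at most $8n\sqrt\delta\le\epsilon^2/100$ without this search. That alternative uses up to $n+1$ queries and no derivatives.
\end{remark}

\noindent We insert these vectors into the subproblem of Tanabe et al.~\cite{T19}.

\begin{algorithm}[H]
\caption{Proximal gradient method with sign recovery}\label{alg1}
\begin{algorithmic}[1]
\State Set $k=0$.
\State Compute the vectors $v^a$ of Lemma~\ref{rec} at $x^k$.
\State Find the minimizer $d^k$ and the minimum $\beta^k$, over $\|d\|\le\epsilon$, of
\[\max_a\big\{\ip{v^a}{d}+g^a(x^k+d)-g^a(x^k)\big\}+\tfrac12\|d\|^2.\]
\State If $\beta^k\ge-3\epsilon^2/8$, output $x^k$. Otherwise put $x^{k+1}=x^k+d^k$, increase $k$, and go to Step 2.
\end{algorithmic}
\end{algorithm}

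\begin{theorem}\label{up1}
Under \eqref{ass}, Algorithm~\ref{alg1} solves $\mathcal N$ with at most $(2+24n/b)(3\epsilon^{-2}+1)$ queries.
\end{theorem}

\begin{proof}
Whenever a step is taken, smoothness and Lemma~\ref{rec} give, for every $a$,
\[
F^a(x^{k+1})-F^a(x^k)\le\phi(x^k;d^k)\le\beta^k+\epsilon^2/100\le-\epsilon^2/3.
\]
So there are at most $3\epsilon^{-2}$ steps, and the output $x$ satisfies $F(x)\preceq F(x^0)$. The stopping rule gives $\phi(x;d)>-\epsilon^2/2$ for $\|d\|\le\epsilon$. Let $d^*$ minimize $\phi(x;\cdot)$ on $\R^n$. Strong convexity and $\phi(x;0)=0$ give $\phi(x;d^*)\le-\|d^*\|^2/2$. If $\|d^*\|>\epsilon$, convexity would give $\phi(x;\epsilon d^*/\|d^*\|)\le-\epsilon\|d^*\|/2<-\epsilon^2/2$, a contradiction. Hence $\|d^*\|\le\epsilon$, and so $\omega(x)\le\epsilon$.
\end{proof}

\noindent For convex problems, we minimize $\Psi(x)=\max_a\{F^a(x)-F^a(x^0)\}$. We use Nesterov's acceleration for minimax problems \cite{N}, in the form of Auslender and Teboulle~\cite{AT}, which keeps all points feasible. Below, $\hat f^a$ denotes a reported value.

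\begin{algorithm}[H]
\caption{Accelerated method with sign recovery}\label{alg2}
\begin{algorithmic}[1]
\State Set $z^0=x^0$ and $N=\lceil4/\sqrt\epsilon\,\rceil$. Perform Steps 2 and 3 for $k=0,\dots,N-1$.
\State Put $t_k=2/(k+2)$ and $y^k=(1-t_k)x^k+t_kz^k$. Compute the $v^a$ at $y^k$, and define
\[M_k(z)=\max_a\big\{\hat f^a(y^k)-\hat f^a(x^0)+\ip{v^a}{z-y^k}+g^a(z)-g^a(x^0)\big\}.\]
\State Let $z^{k+1}$ minimize $M_k(z)+\frac{t_k}2\|z-z^k\|^2$ over $B$. Put $x^{k+1}=(1-t_k)x^k+t_kz^{k+1}$.
\State Query $x^N$. If the resulting estimate of $\Psi(x^N)$ is at most $-\epsilon/4$, output $x^N$. Otherwise output $x^0$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{up2}
Under \eqref{ass}, Algorithm~\ref{alg2} solves $\mathcal C$ with at most $(2+24n/b)\lceil4/\sqrt\epsilon\,\rceil+1$ queries.
\end{theorem}

\begin{proof}
All iterates lie in $B\cap\dom F$, which also contains a minimizer $x^*$ of $\Psi$. Put $\eta=\epsilon^2/80\ge\epsilon^2/100+2\delta$. On this set,
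\[
M_k(z)-\eta\le\Psi(z)\le M_k(z)+\tfrac12\|z-y^k\|^2+\eta.
\]
Since $M_k$ is convex and $x^{k+1}-y^k=t_k(z^{k+1}-z^k)$, we have
\[
\Psi(x^{k+1})\le(1-t_k)M_k(x^k)+t_k\Big(M_k(z^{k+1})+\tfrac{t_k}2\|z^{k+1}-z^k\|^2\Big)+\eta.
\]
Let $E_k=\Psi(x^k)-\Psi(x^*)$. Comparing $z^{k+1}$ with $x^*$ in the strongly convex problem of Step 3 yields
\[
E_{k+1}\le(1-t_k)E_k+\tfrac{t_k^2}2\big(\|x^*-z^k\|^2-\|x^*-z^{k+1}\|^2\big)+2\eta.
\]
Divide by $t_k^2$ and sum, using $t_0=1$ and $(1-t_k)/t_k^2\le1/t_{k-1}^2$. This gives $E_N\le2/(N+1)^2+2N\eta\le\epsilon/4$.

For every $x\in\dom F$ we have $u(x)\le\Psi(x)-\Psi(x^*)$. The estimate in Step 4 has error at most $2\delta\le\epsilon/4$. If $x^N$ is output, then $\Psi(x^N)\le0$ and $u(x^N)\le\epsilon/4$. Otherwise $\Psi(x^N)>-\epsilon/2$, so $u(x^0)\le-\Psi(x^*)\le3\epsilon/4$.
\end{proof}

\section{Complexity analysis}\label{s4}

In this section, we prove that both bounds of Section~\ref{s3} are optimal.

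\subsection*{The nonconvex setting}

\begin{theorem}\label{low1}
For every $\nu>0$ there are $\kappa_\nu,\epsilon_\nu>0$ with the following property. If $\epsilon\le\epsilon_\nu$, $n\ge\epsilon^{-\nu}$ and $b\ge1$, then every randomized method that solves $\mathcal N$ needs at least
\[
\kappa_\nu\,(1+n/b)\,\epsilon^{-2}
\]
queries. This holds already for $m=1$, $g_1=\mathbf0$, $C^\infty$ endpoints and a midpoint function known in advance. It remains true if the oracle also returns the $gH$-Hessian to $b$ bits.
\end{theorem}

\noindent The proof uses a chain of hidden stages, as in \cite{CDHS}. Gating each stage by a fresh hidden direction, and recursion of fixed depth, appear in \cite{XY}. The additional difficulty here is that the modulus of a sum reveals the relative sign of its terms. We therefore arrange that at each point at most one hidden sign vector acts on any coordinate, while the same coordinates serve all stages. The following notion can be iterated.

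\begin{definition}(Lock)
A lock on $\R^\ell$ with slope $\eta\in(0,1]$ consists of a fixed $C^\infty$ function $P\ge0$ with $P(0)=0$, a random $C^\infty$ function $Q$, and a random \emph{approximate jet} $x\mapsto(\hat Q,\hat G,\hat B)(x)$, on a finite probability space. At every point we require:
\begin{enumerate}[label=(L\arabic*)]
\item $|Q|,|\hat Q|\le12$ and $\|\nabla Q\|,\|\nabla^2Q\|,\|\nabla^2P\|\le L_0$;
\item $|\hat Q-Q|,\ \|\hat G-\nabla Q\|,\ \|\hat B-\nabla^2Q\|\le\delta$;
\item $\|\nabla P-\beta\nabla Q\|\ge\eta$ whenever $Q\le4$ and $\beta\ge1$.
\end{enumerate}
The \emph{reply} to a query $x$ is $(\hat Q,|\hat G|,|\hat B|)(x)$. The lock is \emph{$(N,\pi)$-secure} if every deterministic adaptive strategy with $N$ queries receives a value $\hat Q>1$ with probability at most $\pi$.
\end{definition}

\noindent Let $\psi(s)=\int_0^s(1-\Gamma(|t|-1))\,dt$. This function is odd and nondecreasing, equals $s$ on $[-1,1]$, and satisfies $|\psi|\le3/2$. For $\sigma\in\{\pm1\}^\ell$, put
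\[
Z_\sigma(x)=\frac8\ell\sum_{j=1}^\ell\sigma_j\psi(\sqrt\ell\,x_j),\qquad P_\ell(x)=\frac8\ell\sum_{j=1}^\ell\Pi(\sqrt\ell\,|x_j|-1).
\]
For fixed $x$ and uniform $\sigma$, inequality \eqref{hoef} gives
\begin{equation}\label{tail}
\Pr(Z_\sigma(x)>1)\le e^{-\ell/288}.
\end{equation}

\begin{lemma}\label{base}
Let $\sigma$ be uniform, $P=P_\ell$ and $Q=Z_\sigma$. Let $\hat Q$ be $Q$ rounded toward zero to a multiple of $\delta$, and let $\hat G,\hat B$ be exact. This is a lock with slope $1$. It is $(N_0,2e^{-\ell/576})$-secure, where
\[
N_0=1+\Big\lfloor\frac{\ell}{576\ln(25/\delta)}\Big\rfloor.
\]
\end{lemma}

\begin{proof}
Conditions (L1) and (L2) are immediate. For (L3), put $s_j=\sqrt\ell\,x_j$ and $\gamma_j=\Gamma(|s_j|-1)$. If $\sigma_js_j\le1$, then either $\gamma_j=0$ or $s_j$ has sign $-\sigma_j$. In both cases,
\[
\sigma_j(\beta\,\partial_jQ-\partial_jP)=\frac8{\sqrt\ell}\big(\beta(1-\gamma_j)+\gamma_j\big)\ge\frac8{\sqrt\ell}.
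\]
Let $\theta$ be the proportion of such indices. Then $Q\ge8(1-\theta)-12\theta$, so $Q\le4$ forces $\theta\ge1/5$. Hence $\|\nabla P-\beta\nabla Q\|\ge8/\sqrt5>1$.

The arrays $|\hat G|$ and $|\hat B|$ do not depend on $\sigma$. Each query thus has at most $25/\delta$ possible replies. All $N_0$ queries of a deterministic strategy therefore lie in a fixed set of at most $2(25/\delta)^{N_0-1}\le2e^{\ell/576}$ points. Since $\hat Q>1$ implies $Q>1$, the claim follows from \eqref{tail} and the union bound.
\end{proof}

\noindent The next lemma multiplies the number of queries by $h$, while dividing the slope only by a constant times $\sqrt h$.

\begin{lemma}\label{amp}
There is an absolute constant $C_0\ge1$ with the following property. Suppose that there is an $(N,\pi)$-secure lock on $\R^\ell$ with slope $\eta$, and let $h,k\ge1$ be integers. Then there is a lock on $\R^{\ell+8hk}$ with slope $\eta/(C_0\sqrt h)$ that is $(hN,\ h\pi+8h^2Ne^{-k/288})$-secure.
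\end{lemma}

\begin{proof}
\emph{Construction.} For $t=1,\dots,8h$, take copies $Q_t$ of the given lock, with their approximate jets, and uniform vectors $\sigma_t\in\{\pm1\}^k$, all independent. For $x\in\R^\ell$ and $y=(y_1,\dots,y_{8h})\in(\R^k)^{8h}$, write $q_t=Q_t(x)$ and $z_t=Z_{\sigma_t}(y_t)$. These numbers lie in $[-12,12]$. Define
\begin{gather*}
\chi_t^\circ=\Gamma\Big(1-\sum_{s<t}\Gamma(4-z_s)\Big),\qquad\chi_t=\chi_t^\circ\,\Gamma(3-z_t),\qquad A(s)=\Gamma\Big(\frac{s-1}4\Big),\\
E=\sum_t\chi_t\big(q_t+(z_t+12)\Gamma(q_t-1)\big),\\
H=K\sum_tA(z_t)+E,\qquad\tilde P=P(x)+\sum_tP_k(y_t),
\end{gather*}
where $K$ is chosen below. The product and chain rules express the jet of $H$ in terms of the jets of the $Q_t$. Substituting the approximate jets of the $Q_t$ defines the approximate jet of $H$.

\emph{Regularity.} If $\chi_t>0$, then $z_t<3$ and $z_s>3$ for all $s<t$. Hence at most one $\chi_t$ is positive at any point. The others have zero jet there, because $\Gamma$ is flat on $(-\infty,0]$. In particular, $|E|\le36$, and the same bound holds for the approximate value of $E$.

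As a function of $z$, the sum $S=\sum_{s<t}\Gamma(4-z_s)$ is nonnegative and has Hessian norm at most $C$. Thus $\|\nabla S\|^2\le CS$. As $\chi_t$ vanishes for $S\ge1$, its first two derivatives in $z$ have norm at most $C$. The same holds in $y$, because the $z_s$ depend on disjoint blocks. Consequently, an absolute constant $C'$, independent of $K$, bounds $|\partial E/\partial z_s|$, $\|\nabla E\|$ and $\|\nabla^2E\|$. We may also take $C'\delta$ as a bound on the three errors of the approximate jet of $H$.

Fix $K\ge\max\{36,C'\}$ such that $KA'\ge C'+1$ on $[2,4]$. The block structure gives $\|\nabla H\|\le C\sqrt h$, $\|\nabla^2H\|\le C$ and $\|\nabla^2\tilde P\|\le L_0$. Set
\[
Q^+(\xi)=\frac{H(\lambda\xi)}{Kh},\qquad P^+(\xi)=\frac{\tilde P(\lambda\xi)}{Kh},\qquad\lambda=\frac{\sqrt h}{C_1},
\]
and scale the approximate jet accordingly. Then $|Q^+|,|\hat Q^+|\le9$. Gradients are multiplied by $1/(KC_1\sqrt h)$ and Hessians by $1/(KC_1^2)$. So (L1) and (L2) hold for a large absolute constant $C_1\ge1$. Put $C_0=KC_1$.

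\emph{Slope.} Suppose that $Q^+\le4$ and $\beta\ge1$. We must show that $\|\nabla\tilde P-\beta\nabla H\|\ge\eta$. If all $z_t$ exceeded $4$, then $E=0$ and $A(z_t)>1/2$ for all $t$, giving $Q^+>4$. So one of the following cases occurs.
\begin{enumerate}[label=(\roman*)]
\item Some $z_s$ lies in $[2,4]$. Then $\partial H/\partial z_s\ge1$. The $y_s$-block of $\nabla\tilde P-\beta\nabla H$ is $\nabla P_k-\beta'\nabla Z_{\sigma_s}$ with $\beta'\ge1$. By Lemma~\ref{base}, its norm is at least $1$.
\item No $z_s$ lies in $[2,4]$, and $t$ is the first index with $z_t<2$. Near the point, $\chi_t=1$ and all other $\chi_s$ vanish. Thus $\partial H/\partial q_t\ge1$, and $\partial H/\partial q_s=0$ for $s\ne t$. If $q_t\le4$, the $x$-block has norm at least $\eta$, by (L3) for $Q_t$. If $q_t>4$, then $\partial H/\partial z_t\ge1$, and the $y_t$-block has norm at least $1$ as in (i).
\end{enumerate}

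\emph{Security.} Fix a deterministic strategy and divide its queries into rounds $t=1,\dots,h$ of $N$ queries each. We describe queries in the variables $(x,y)=\lambda\xi$. Let $\mathcal D_t$ consist of the locks $Q_s$, with their approximate jets, and the vectors $\sigma_s$, for $s<t$. Call a query of round $t$ \emph{tame} if $\hat Q_t(x)\le1$ and $z_s\le1$ for all $s\ge t$.

At a tame query, the functions $\chi_s$ for $s>t$ and $A(z_s)$ for $s\ge t$ have zero jet. The approximate jet of $\Gamma(q_t-1)$ is zero, and $\chi_t=\chi_t^\circ$ nearby. So the approximate jet of $H$ is that of
\begin{equation}\label{tame}
K\sum_{s<t}A(z_s)+\sum_{s<t}\chi_s\big(q_s+(z_s+12)\Gamma(q_s-1)\big)+\chi_t^\circ\,Q_t(x).
\end{equation}
Its value is at most $K(t-1)+36\le Kh$. Hence $\hat Q^+\le1$ at tame queries.

We claim that the reply computed from \eqref{tame} is determined by the query, by $\mathcal D_t$, and by the reply of $Q_t$ at $x$. The first two sums and $\chi_t^\circ$ depend only on $\mathcal D_t$. If $\chi_t^\circ=0$, the last term has zero jet and the claim holds. If $\chi_t^\circ>0$, then $z_s>3$ for $s<t$, so the middle sum has zero jet. Each derivative involving $x$ is then a single entry of $\hat G_t$ or $\hat B_t$ times a known factor, so its modulus is known. The value and the remaining derivatives involve $Q_t$ only through $\hat Q_t(x)$. This proves the claim.

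Consider the simulated run in which every query of round $t$ is answered from \eqref{tame}, whether or not it is tame. Its queries in round $t$ are independent of $\sigma_s$ for $s\ge t$. By \eqref{tail}, the probability that one of the conditions $z_s\le1$ fails in some round is at most $8h^2Ne^{-k/288}$. The earlier rounds are determined by $\mathcal D_t$. Given $\mathcal D_t$, round $t$ is therefore a deterministic strategy with $N$ queries against $Q_t$, and it receives $\hat Q_t>1$ with probability at most $\pi$.

Thus all simulated queries are tame, except with probability at most $h\pi+8h^2Ne^{-k/288}$. When they are all tame, induction on the queries shows that the real run equals the simulated one. It then never receives $\hat Q^+>1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{low1}]
Put $\Lambda=50L_0$ and
\[
D=\lceil4/\nu\rceil,\quad h=\big\lfloor C_0^{-2}(3\Lambda\epsilon)^{-2/D}\big\rfloor,\quad k=\lfloor n^{1/4}\rfloor,\quad\ell=n-1-8hkD.
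\]
For small $\epsilon_\nu$, we have $1\le h\le\sqrt n$ and $\ell\ge n/2$. Start from Lemma~\ref{base} on $\R^\ell$, and apply Lemma~\ref{amp} $D$ times. We obtain a lock $(P,Q)$ on $\R^{n-1}$ with slope $\eta=(C_0\sqrt h)^{-D}\ge3\Lambda\epsilon$. It is $(h^DN_0,\pi)$-secure, where
\[
\pi=h^D\big(2e^{-\ell/576}+8DhN_0e^{-k/288}\big).
\]
Since $h\le\sqrt n$ and $N_0\le n$, we have $\pi\le1/3$ for small $\epsilon_\nu$. Moreover, $h^DN_0\ge\kappa_\nu(1+n/b)\epsilon^{-2}$ for some $\kappa_\nu>0$.

Let $\zeta(\tau)=\Pi(\tau+1)-\Pi(\tau-100)$. This function is nondecreasing, takes values in $[0,101]$, and has derivative $1$ on $[0,100]$. For $(x,\tau)\in\R^{n-1}\times\R$, define
\[
c=P(x)-\zeta(\tau),\qquad r=2\zeta(\tau)+4(12-Q(x)),\qquad f_1=\Lambda^{-1}[c-r,\ c+r],
\]
and start at the origin. We have $r\ge0$. The Hessians of $c\pm r$ have norm at most $5L_0$, and neither function falls more than $400\le\Lambda$ below its initial value. So the problem belongs to $\mathcal N$. Its midpoint is not random. By \eqref{box} and (L2), the reply of the lock determines a $b$-bit oracle for $f_1$, including its $gH$-Hessian.

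Suppose that $f_1(x,\tau)\preceq f_1(0,0)$. The midpoint has not increased and $P\ge0=P(0)$, so $\tau\ge0$. The upper endpoint has not increased, so $\zeta(\tau)-\zeta(0)\le96$ and hence $\tau\le96$. Thus $\zeta'(\tau)=1$, and the convex hull of the endpoint gradients consists of the vectors
\[
\Lambda^{-1}\big(\nabla P(x)-4\theta\nabla Q(x),\ 2\theta-1\big),\qquad-1\le\theta\le1.
\]
If $\theta<1/4$, then $|2\theta-1|>1/2$. If $\theta\ge1/4$ and $Q(x)\le4$, then (L3) applies. Consequently, $Q(x)\le4$ implies $\omega(x,\tau)\ge\eta/(2\Lambda)>\epsilon$. Every $\epsilon$-solution therefore has $Q(x)>4$, and hence $\hat Q(x)>1$.

Take a method with fewer than $h^DN_0$ queries, fix its random seed, and treat its output as one more query. By security, it succeeds with probability at most $1/3$ over the lock. Averaging over the seed gives one problem and one oracle on which it succeeds with probability at most $1/3$.
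\end{proof}

\subsection*{The convex setting}

\begin{theorem}\label{low2}
There are absolute constants $\kappa,\epsilon_0>0$ with the following property. If $\epsilon\le\epsilon_0$, $n\ge\epsilon^{-2}$ and $b\ge\log_2n$, then every deterministic method that solves $\mathcal C$ needs at least $\kappa(1+n/b)\epsilon^{-1/2}$ queries. This holds already for $m=1$, with both endpoints of $g_1$ equal to the indicator function of a fixed compact convex set.
\end{theorem}

\noindent We use a smoothed maximum, as in \cite{GN}, and a resisting oracle \cite{NY} that fixes one hidden direction after each batch of queries, as in \cite{PTJ,Wu}. The additional ingredient is a function $W$ that moves the newest direction, and only that direction, from the midpoint into the radius.

\begin{lemma}\label{chain}
For every integer $T\ge1$ there are $\Phi,W:\R^T\to\R$ with the following properties.
\begin{enumerate}[label=(\roman*)]
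\item The function $\Phi$ is convex, $0\le\max_t(-z_t-5t)-\Phi(z)\le1/2$, and $|W|\le2$. Both functions and their gradients are $C$-Lipschitz.
\item If $|z_s|\le1$ for all $s\ge t$, then $\Phi$, $W$ and their gradients take the same values at $z$ and at $(z_1,\dots,z_t,0,\dots,0)$.
\item If $z_s=0$ for all $s\ge t$, then $\nabla(\Phi-W)(z)$ is supported on $\{1,\dots,t-1\}$. Also, $\nabla W(z)$ is supported either on $\{1,\dots,t-1\}$ or on $\{t\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\alpha_s=-z_s-5s$. With $w$ ranging over the unit simplex of $\R^t$, define
\begin{gather*}
\Phi_t(z_1,\dots,z_t)=\max_w\Big\{\sum_{s\le t}w_s\alpha_s-\tfrac12\|w\|^2\Big\},\\
W_t(z)=\Gamma(2-|z_t|)\big(\Phi_t(z_1,\dots,z_t)-\Phi_t(z_1,\dots,z_{t-1},0)\big).
\end{gather*}
Put $\Phi=\Phi_T$ and $W=\sum_tW_t$. The maximizer $w$ is the projection of $\alpha$ onto the simplex, and $\nabla\Phi_t=-w$. This gives the assertions about $\Phi$ in (i). As $w_s=\max\{\alpha_s-\mu,0\}\le1$ for some $\mu\in\R$, we also have
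\begin{equation}\label{wt}
w_l>0\quad\Longrightarrow\quad\alpha_l>\alpha_s-1\ \text{ for all }s\le t.
\end{equation}

Call $t$ \emph{active} at $z$ if $|z_t|<2$ and $w_t>0$ in at least one of the two maximizations defining $W_t(z)$. If $t$ is inactive, then $W_t(z)=0$ and $\nabla W_t(z)=0$. Indeed, when both last weights vanish, the two maximizers coincide with that of $\Phi_{t-1}$. If $t$ is active, then \eqref{wt} gives $z_s>5(t-s)-3\ge2$ for all $s<t$. Hence at most one index is active at any point.

Each $W_t$ satisfies $|W_t|\le2$ and $\|\nabla W_t\|\le C$, and has a $C$-Lipschitz gradient. Comparing $\nabla W$ at two points involves at most two summands, so (i) follows.

In the situation of (ii), the indices $s>t$ have zero weight in $\Phi$ by \eqref{wt}. They are inactive because $z_t\le2$. This proves (ii).

In the situation of (iii), let $w$ be the maximizer for $\Phi_t$, and let $e_t$ be the $t$th coordinate vector. Then $\nabla\Phi=(-w,0,\dots,0)$ and $\nabla W_t=-w_te_t$. The later indices are inactive, and the earlier summands depend only on $z_1,\dots,z_{t-1}$. This gives the first assertion. If $w_t=0$, it gives the second as well. If $w_t>0$, then $t$ is the only active index, so $\nabla W=-w_te_t$.
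\end{proof}

\begin{proof}[Proof of Theorem~\ref{low2}]
\emph{The problem.} Let $T\le\epsilon^{-1/2}$ be a positive integer, chosen below. Put $\ell=\lfloor(n-1)/3\rfloor$ and $\rho=26T^{3/2}$. We use variables $x,x',y\in\R^\ell$ and $\tau\in\R$, start at the origin, and take the feasible set
\[
X=\{(x,x',y,\tau):x=x'=y,\ \|y\|\le\rho,\ 0\le\tau\le\rho\}.
\]
Any remaining coordinates are constrained to be zero. We shall choose \emph{keys} $\sigma_t,\sigma_t'\in\Sigma=\{\pm\ell^{-1/2}\}^\ell$, $t=1,\dots,T$, with two properties. First, $\ip{\sigma_t}{\sigma_t'}\le1/2$. Second, keys with different indices have inner product at most $1/(8T)$ in modulus.

Put $z_t=\ip{\sigma_t}{x}-\ip{\sigma'_t}{x'}$. By the row sums of its Gram matrix, the map $(x,x')\mapsto z$ has norm at most $3/2$. Define
\begin{align*}
\underline f&=\Phi(z)+\Lambda\big(\|x-y\|^2+\|x'-y\|^2\big)+64T\tau/\rho,\\
\overline f&=\underline f+2(2-W(z))+\Lambda\|y\|^2+128\Lambda(2\rho-\tau)^2.
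\end{align*}
Then $\underline f\le\overline f$, and $\underline f$ is convex. We have
\[
\|x-y\|^2+\|x'-y\|^2+\|y\|^2\ge\tfrac15\|(x,x',y)\|^2.
\]
So $\overline f$ is also convex for a large absolute constant $\Lambda\ge1$. Both gradients are $C_2$-Lipschitz for an absolute constant $C_2\ge1$. Since $X$ lies in the ball of radius $2\rho$, the rescaled IVF $\xi\mapsto f(2\rho\xi)/(4C_2\rho^2)$, with feasible set $X/(2\rho)$, gives a problem in $\mathcal C$. We work in the unscaled variables.

\emph{Points with $z_T\le1$ are not solutions.} Put $v_t=\sigma_t-\sigma_t'$. Then $1\le\|v_t\|^2\le4$, and $|\ip{v_s}{v_t}|\le1/(2T)$ for $s\ne t$. On $X$ we have $z_t=\ip{v_t}{y}$. The vector $y^*=12T\sum_tv_t$ satisfies $\|y^*\|^2\le648T^3\le\rho^2$ and $\ip{v_t}{y^*}\ge6T$ for all $t$. So $\Phi\le-6T-5$ at $y^*$. In contrast, $z_T\le1$ implies $\Phi\ge-5T-3/2$.

Let $(y,y,y,\tau)\in X$ satisfy $z_T\le1$ and $f(y,y,y,\tau)\preceq f(0)$. On $X$ we have $\|z\|\le56T^{3/2}$, so $\min_tz_t\le56T$ and $\Phi\ge-62T$. As $\underline f(0)\le0$, it follows that $\tau\le62\rho/64$. Hence we may replace $(y,\tau)$ by $(y^*,\tau+\rho/128)$ and remain in $X$. This lowers $\underline f$ by at least $T-T/2$. It changes $\overline f-\underline f$ by at most $8+\Lambda\rho^2-2\Lambda\rho^2\le0$. Thus both endpoints fall by at least $T/2$.

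After rescaling, the original point has $u\ge\kappa_1T^{-2}$, where $\kappa_1=1/(5408C_2)$. Choose $T$ to be the largest integer with $\kappa_1T^{-2}>\epsilon$. Then $T=\Theta(\epsilon^{-1/2})$, and no point with $z_T\le1$ is an $\epsilon$-solution.

\emph{The oracle.} Put $M=\lfloor\ell/(16\ln(3\rho/\delta))\rfloor$, and suppose first that $M\ge1$. Consider a method with fewer than $MT$ queries. We may assume that it never repeats a query and that its output lies in $X$. Append copies of its output to obtain $MT$ points, and divide them into $T$ rounds of $M$ points.

In round $t$, the keys with indices below $t$ are already fixed. We answer a query using the formulas for $f$ and $\nabla_{gH}f$, but with $\Phi$, $W$ and their gradients evaluated at $(z_1,\dots,z_{t-1},0,\dots,0)$. This reply needs no other keys. Indeed, on $X$ the entry of $\nabla_{gH}f$ for $x_j$ has midpoint and radius
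\[
\sum_s\partial_s(\Phi-W)\,\sigma_{s,j}\qquad\text{and}\qquad\Big|\sum_s\partial_sW\,\sigma_{s,j}\Big|.
\]
By Lemma~\ref{chain}(iii), the midpoint involves only indices $s<t$. The radius either involves only these indices or equals $|\partial_tW|\,\ell^{-1/2}$. The same holds for $x'_j$, and the entries for $y$ and $\tau$ involve no keys.

At the end of round $t$, let $\Sigma_t$ consist of those $\sigma\in\Sigma$ with $|\ip{\sigma}{y}|\le1/2$ for all points of earlier rounds, and $|\ip{\sigma}{\varsigma}|\le1/(8T)$ for all earlier keys $\varsigma$. By \eqref{hoef}, the proportion of $\Sigma$ excluded is at most
\[
2MTe^{-\ell/(8\rho^2)}+4Te^{-\ell/(128T^2)}.
\]
This is at most $1/2$ for small $\epsilon_0$, because $T\le n^{1/4}$ and $M\le n$.

We now apply the pigeonhole argument of the partial colouring method \cite{B}. Split $[-\rho,\rho]$ into at most $3\rho/\delta$ intervals of length at most $\delta$. Classify $\sigma\in\Sigma_t$ by the intervals containing $\ip{\sigma}{y}$ for the $M$ points of round $t$. Some class has proportion at least $\frac12e^{-\ell/16}>e^{-\ell/8}$ in $\Sigma$. Choose $\sigma_t$ in this class. By \eqref{hoef}, the class also contains some $\sigma_t'$ with $\ip{\sigma_t}{\sigma_t'}\le1/2$.

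The keys have the two required properties. Every point of round $t$ satisfies $|z_t|\le\delta$, and $|z_s|\le1$ for $s>t$. By Lemma~\ref{chain}(i) and (ii), all replies have error at most $C\delta$. Taking $C_2$ at least this constant makes the errors at most $\delta$ after rescaling. With exact replies at all other points, we obtain a $b$-bit oracle. The output belongs to round $T$, so it has $z_T\le1$ and is not an $\epsilon$-solution.

Since $b\ge\log_2n$, we have $\ln(3\rho/\delta)\le Cb$. Hence $MT=\Omega((1+n/b)\epsilon^{-1/2})$ when $M\ge1$. If $M=0$, then $n/b\le C$. In that case we use degenerate intervals and the classical bound \cite{NY,GN}: for $n\ge\epsilon^{-2}$, a deterministic method needs $\Omega(\epsilon^{-1/2})$ exact evaluations of value and gradient to minimize, to accuracy $\epsilon$, a convex function with $1$-Lipschitz gradient on the unit ball.
\end{proof}

\noindent Repeating one objective extends both lower bounds to every $m$. Together with Section~\ref{s3}, this gives the following result.

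\begin{corollary}
Assume \eqref{ass}, and let $\epsilon$ be sufficiently small.
\begin{enumerate}[label=(\roman*)]
\item For fixed $\nu>0$ and $n\ge\epsilon^{-\nu}$, the deterministic and randomized query complexities of $\mathcal N$ are $\Theta((1+n/b)\epsilon^{-2})$, with constants depending only on $\nu$.
\item For $n\ge\epsilon^{-2}$, the deterministic query complexity of $\mathcal C$ is $\Theta((1+n/b)\epsilon^{-1/2})$.
\end{enumerate}
\end{corollary}

\begin{remark}
If the endpoint gradients were reported to the same $b$ bits, both algorithms would need one query per iteration. With values alone they need at most $n+1$, by Remark~\ref{fd}. For $b=\Theta(\log(n/\epsilon))$, the $gH$-gradient is thus within a logarithmic factor of having no derivatives. It matches the endpoint gradients only when $b=\Omega(n)$.
\end{remark}

\section{Numerical illustration}\label{s5}

The loss of signs is already visible in the convex test problem I-BK1$_{\ell_1}$ of \cite{JS}:
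\begin{align*}
F_1(x)&=[0.1x_1^2+0.1x_2^2,\ 0.2x_1^2+0.3x_2^2]\oplus\tfrac14\|x\|_1\odot[1,2],\\
F_2(x)&=[0.1(x_1-5)^2+0.1(x_2-5)^2,\ 0.3(x_1-5)^2+0.5(x_2-5)^2]\oplus\tfrac19\|x-(1,1)^\top\|_1\odot[1,2].
\end{align*}
The method of \cite{JS} stops, with tolerance $10^{-6}$, at $\hat x=(3.927252,1.490672)^\top$, which is reported to be weakly Pareto optimal. Direct substitution gives Table~\ref{tab}, so in fact $u(\hat x)>0.11$.

\begin{table}[H]
\centering
\begin{tabular}{ccc}
\toprule
$x$&$F_1(x)$&$F_2(x)$\\
\midrule
$\hat x$&$[3.119,\ 6.460]$&$[1.726,\ 7.262]$\\
$(2.7,\,2.7)^\top$&$[2.808,\ 6.345]$&$[1.436,\ 4.988]$\\
\bottomrule
\end{tabular}
\caption{A point that improves all four endpoints of $F(\hat x)$.}\label{tab}
\end{table}

\noindent Along $d=(-1,1)^\top$, the nonsmooth terms are constant near $\hat x$. The four endpoints have derivatives approximately $-0.49$, $-0.68$, $-0.49$ and $-2.87$. However, the upper endpoint of $\nabla_{gH}f_1(\hat x)^\top\odot d$ is $0.6\hat x_2-0.2\hat x_1\approx0.11>0$. The box rejects this descent direction because it pairs $\partial_1\underline f_1$ with $\partial_2\overline f_1$, as described in Remark~\ref{rem}.

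\section{Conclusion}\label{s6}

In this article, we determined the cost of improving a given point to an approximate Pareto point of MIVOP$_C$ from interval values and $gH$-gradients. In the stated ranges, it is the classical first order complexity multiplied by $1+n/b$. Proximal gradient methods with sign recovery attain this cost. In the nonconvex case, neither randomization nor $gH$-Hessians reduce it.

\medskip
\noindent The convex lower bound is narrower than the nonconvex one. It concerns deterministic methods, and it uses equality constraints that the queries must respect. We have not determined the optimal convex complexity for randomized methods or for unconstrained problems. These questions, and the strongly convex case, are left for future work.

\begin{thebibliography}{99}
\small
\bibitem{AT} A. Auslender, M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. \emph{SIAM J. Optim.} 16 (2006), 697--725.
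\bibitem{AK} B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.} 74 (2008), 97--114.
\bibitem{B} J. Beck. Roth's estimate of the discrepancy of integer sequences is nearly sharp. \emph{Combinatorica} 1 (1981), 319--325.
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.} 184 (2020), 71--120.
\bibitem{Dorn} Y. Dorn et al. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.
\bibitem{FS} J. Fliege, B. F. Svaiter. Steepest descent methods for multicriteria optimization. \emph{Math. Methods Oper. Res.} 51 (2000), 479--494.
\bibitem{GN} C. Guzm\'an, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity} 31 (2015), 1--14.
\bibitem{H} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.
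\bibitem{JS} A. Jayswal, Sunidhi. Proximal gradient method for multiobjective interval valued optimization problem with application in portfolio selection. arXiv:2611.13688, 2026.
\bibitem{MG} T. Mondal, D. Ghosh. Steepest descent method for multiobjective optimization problems of interval-valued maps. \emph{Numer. Algorithms}, 2025.
\bibitem{MGK} T. Mondal, D. Ghosh, D. S. Kim. Newton method for multiobjective optimization problems of interval-valued maps. arXiv:2603.06000, 2026.
\bibitem{MGLL} T. Mondal, D. Ghosh, J. Liu, J. Li. Nonlinear conjugate gradient method for multiobjective optimization problems of interval-valued maps. arXiv:2603.05814, 2026.
\bibitem{NY} A. S. Nemirovski, D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{N} Yu. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{PTJ} Y. Peng, Z. Tang, W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550, 2026.
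\bibitem{SA} L. Stefanini, M. Arana-Jim\'enez. Karush--Kuhn--Tucker conditions for interval and fuzzy optimization in several variables under total and directional generalized differentiability. \emph{Fuzzy Sets Syst.} 362 (2019), 1--34.
\bibitem{STI} A. Suhail, Tauheed, A. Iqbal. On the characterization of gH-partial derivatives and gH-product for interval-valued functions. arXiv:2509.07565, 2025.
\bibitem{T19} H. Tanabe, E. H. Fukuda, N. Yamashita. Proximal gradient methods for multiobjective optimization and their applications. \emph{Comput. Optim. Appl.} 72 (2019), 339--361.
\bibitem{T23a} H. Tanabe, E. H. Fukuda, N. Yamashita. Convergence rates analysis of a multiobjective proximal gradient method. \emph{Optim. Lett.} 17 (2023), 333--350.
\bibitem{T23b} H. Tanabe, E. H. Fukuda, N. Yamashita. An accelerated proximal gradient method for multiobjective optimization. \emph{Comput. Optim. Appl.} 86 (2023), 421--455.
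\bibitem{U} B. B. Upadhyay, R. K. Pandey, S. Liao. Newton's method for interval-valued multiobjective optimization problem. \emph{J. Ind. Manag. Optim.} 20 (2024).
\bibitem{Wu} W. Wu et al. Near-optimal deterministic exact-value complexity for smooth convex optimization. arXiv:2609.18230, 2026.
\bibitem{XY} Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.
\end{thebibliography}

\end{document}
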